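# Unimodality of the subthreshold voltage under synchronous excitation and inhibition: a sharp criterion on event sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak input synchrony can account for the variance and skewness of the cortical membrane voltage. We ask whether it can also split the voltage distribution into several modes. We work with passive conductance-based neurons with instantaneous synapses and Poissonian synaptic events. We prove that the stationary voltage is unimodal, for all rates and currents, if the density $n(w)$ of dimensionless event sizes is such that $e^{2w}n(w)$ is nonincreasing at each ratio of excitation to inhibition. Among finite-rate drives with countably many such ratios, these are exactly the drives that remain unimodal when their rates are scaled and exponential background inputs of mean size $1/2$ are added. Any exponent below $2$ allows arbitrarily many modes. For cortical synaptic strengths, the criterion covers the large-connectivity limit of the beta-binomial synchrony model up to spiking correlation $1/3$. By contrast, independent pools of finitely many fixed-weight synapses, however weak, yield infinitely many modes at a specific current and excitatory rate.

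## Author summary

Cortical voltage histograms sometimes have one skewed peak and sometimes two peaks, known as the down and up states. Both patterns are associated with synchronous activity, so one might expect a single model of synchrony to produce both. We identify a condition on the sizes of brief, independently timed synaptic events that excludes a second peak in a passive neuron. The condition does not involve firing rates. In the limit of many synapses, a standard model of weak synchrony meets it with a wide margin. That model therefore needs an additional ingredient to produce up and down states.

## Introduction

In awake animals, the membrane voltage of a cortical neuron is often unimodal and right-skewed [1]. During slow oscillations, it alternates between two preferred levels [2]. Becker, Baccelli and Taillefumier [3], building on [4], computed all stationary voltage moments of all-or-none-conductance-based (AONCB) neurons under synchronous drive. They found that weak synchrony reproduces the observed skewness. Their formulas leave open whether this skewness reflects a monotone tail or a second, depolarized peak. Here we ask which forms of synchrony guarantee a single peak.

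For current-based synapses the answer is classical. The voltage is then a Lévy-driven Ornstein–Uhlenbeck process, whose stationary law is self-decomposable [5, Theorem 17.5]. By Yamazato's theorem [6], every self-decomposable law on the line is unimodal. Conductances break this result. If events arrive at rate $b$ and are so strong that they clamp the voltage to the excitatory or inhibitory reversal potential, the density on each side of rest is proportional to $|v|^{b\tau-1}$, where $\tau$ is the membrane time constant. It is bimodal once $b\tau>1$.

Less is known between these two extremes. With a single synaptic reversal potential, the voltage is an affine image of an exponential functional of a Lévy process. Pardo, Patie and Savov [7] gave unimodality criteria for certain classes of such functionals. With two reversal potentials and no leak, one obtains chains of Diaconis–Freedman type [8]. These have beta stationary laws when event sizes share one exponential law [9], and McKinlay and Borovkov [10] found multimodal examples with state-dependent rates. With leak, Richardson and Gerstner [11] computed perturbative corrections to the Gaussian law. Richardson [12] reduced the case of exponential sizes to differential equations, which he solved numerically when both input types are present. We know of no earlier criterion for unimodality that accommodates leak, both reversal potentials and a nonparametric family of event sizes.

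We provide such a criterion and prove a converse in the spirit of Ibragimov's characterization of the laws that preserve unimodality under convolution [13]. We then apply the criterion to the synchrony model of [3,4] and examine what remains true for finitely many fixed weights.

Technically, Yamazato's proof splits the voltage into independent excitatory and inhibitory summands. This splitting is unavailable here because the two kinds of events do not commute. We instead show that the smallest unimodal majorant of the stationary density is itself stationary. This adapts the envelope method for elliptic equations [14,15]. For the converse, we perturb a drive whose voltage is uniformly distributed, so that an arbitrarily small defect can create a trough.

## Methods

### AONCB neurons with instantaneous synapses

We use the model of [3], with time measured in units of $\tau$. Between synaptic events, the voltage obeys $\dot V=\ell-V$, where the resting level $\ell=I/G$ is set by the injected current. An event with dimensionless conductance jumps $(W_e,W_i)$ has size and reversal potential
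$$w=W_e+W_i>0,\qquad \theta=\frac{W_eV_e+W_iV_i}{W_e+W_i}\in[V_i,V_e].$$
It updates the voltage by the Marcus rule
$$g(v)=\theta+e^{-w}(v-\theta).$$
We write $u=1-e^{-w}$ throughout.

Events form a marked Poisson process with intensity $dt\,\nu(dw,d\theta)$, and we call $\nu$ the *drive*. In [3], $\nu$ is $b\tau$ times the law of $(w,\theta)$, so its total mass is $\lambda=b\tau$. To include limits of large connectivity, we only require $\int u\,d\nu<\infty$. Superposing independent inputs adds their drives.

### Stationary voltage

If past events have ages $t_j>0$, the stationary voltage is
$$V=\ell+\sum_j(\theta_j-\ell)\,u_j\exp\Big(-t_j-\sum_{t_k<t_j}w_k\Big).\tag{1}$$
It lies in the convex hull of $\{\ell,V_i,V_e\}$ and is continuous in $\ell$. The terms of (1) are dominated by a constant times the almost surely summable sequence $u_je^{-t_j}$. Thinning and dominated convergence therefore show that the voltage laws converge weakly whenever $\nu_N\uparrow\nu$.

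For $0<\lambda<\infty$, the PASTA principle used in [3] gives
$$V-\ell\overset{d}{=}e^{-T}\big(g(V)-\ell\big),\tag{2}$$
where $T$ is exponential with rate $\lambda$, the event $g$ has law $\nu/\lambda$, and $T,g,V$ are independent. The update in (2) is a strict contraction in the Wasserstein distance, so (2) has only one compactly supported solution. Stationarity also gives, for smooth $\varphi$,
$$\mathbb E\big[(\ell-V)\varphi'(V)+A_\nu\varphi(V)\big]=0,\qquad A_\nu\varphi(x)=\int\big[\varphi(g(x))-\varphi(x)\big]\,d\nu.\tag{3}$$

### Unimodal laws and admissible drives

A law is *unimodal* if, apart from a possible atom at some point $a$, it has a density that is nondecreasing below $a$ and nonincreasing above $a$. Weak limits of unimodal laws are unimodal [16, Chapter 1].

We call a drive *admissible* if $\nu(dw,d\theta)=n(w,\theta)\,dw\,\pi(d\theta)$, where $\pi$ is a probability measure and
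$$w\mapsto e^{2w}n(w,\theta)\ \text{ is nonincreasing for every }\theta.\tag{4}$$
Sums and positive multiples of admissible drives are admissible.

Condition (4) has a direct physiological reading. From a holding potential $v$, an event evokes a postsynaptic potential of amplitude $u|\theta-v|$ and leaves a driving force $e^{-w}|\theta-v|$. The condition says that the amplitude histogram, divided by this remaining driving force, is nonincreasing.

### Beta-binomial synchrony

The parametric model of [3,4] has the following description. An *assembly* consists of $K_e$ excitatory and $K_i$ inhibitory synapses, with weights $w_e$ and $w_i$, common firing rate $r$, and pairwise spiking correlation $\rho=1/(1+\beta)$. Marks $\xi\in(0,1)$ arrive with intensity
$$r\tau\beta\,\xi^{-1}(1-\xi)^{\beta-1}d\xi.\tag{5}$$
At each mark, every synapse activates independently with probability $\xi$. We set $\Omega_\alpha=K_\alpha w_\alpha$ for $\alpha\in\{e,i\}$, and $\Omega=\Omega_e+\Omega_i$. The biophysical estimates of [3] are $\Omega_e\simeq\Omega_i\simeq1$ and $0.01\le\rho\le0.04$.

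Pool-specific synchrony corresponds to two independent assemblies, each containing one synapse type. Maximal synchrony between excitation and inhibition corresponds to one assembly containing both types.

## Results

### A rate-independent criterion for unimodality

**Theorem 1.** *For every admissible drive and every resting level $\ell$, the stationary voltage is unimodal.*

The proof is in S1 and S2 Appendices. It uses no small-weight approximation. Since $\pi$ is arbitrary, excitation and inhibition may arrive separately, in a fixed ratio, or in a random ratio. For example, exponential event sizes of mean at most $1/2$ are admissible. This settles the threshold-free version of the leaky model of [12] in that range.

### Sharpness of the criterion

A drive can violate (4) and still give a unimodal voltage at particular rates. A neuron, however, combines many sources whose rates change. Once this is allowed, (4) becomes necessary.

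**Theorem 2.** *Fix $\ell$.*

*(a) Let $\nu$ be a drive of finite rate whose reversal potentials take at most countably many values. Then $\nu$ is admissible if and only if $s\nu+\nu'$ gives a unimodal voltage for every $s>0$ and every background drive*
$$\nu'=e^{-2w}dw\,(s_0\delta_{\theta_0}+s_1\delta_{\theta_1}),\qquad s_0,s_1>0,\quad\theta_0,\theta_1\in[V_i,V_e].$$
*If $\nu$ is purely excitatory or purely inhibitory, it suffices to test $\{\theta_0,\theta_1\}=\{V_i,V_e\}$.*

*(b) For every $\kappa<2$ and every $N$, there are independent excitatory and inhibitory pools of finite rate, with $e^{\kappa w}n_e(w)$ and $e^{\kappa w}n_i(w)$ nonincreasing, whose voltage density has at least $N$ peaks separated by troughs.*

The proof is in S3 Appendix. The backgrounds in (a) are themselves admissible, so the loss of unimodality is caused by $\nu$. Part (b) shows that there is no intermediate range of exponents in which the number of modes stays bounded.

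### Impact of weak synchrony

**Corollary 3.** *Consider finitely many independent beta-binomial assemblies, each with $0<\rho\le1/2$. The firing rates and the current are arbitrary.*

*(a) Let the numbers of synapses tend to infinity with $\Omega_e,\Omega_i$ fixed. The voltage law converges, and its limit is unimodal if every assembly satisfies*
$$2\Omega\le\Big(1+\sqrt{1/\rho-2}\Big)^2.\tag{6}$$

*(b) Suppose instead that each assembly has finitely many synapses, say $K$, all of one type. Let each activation have an independent exponential weight of mean $\bar w$. The voltage is unimodal if every assembly satisfies*
$$2\bar w\big(1+(K-2)\rho\big)\le1-\rho.\tag{7}$$

The proof is in S4 Appendix. For pool-specific synchrony with $\Omega=1$, condition (6) holds for $\rho\le0.46$. For joint synchrony with $\Omega=2$, it holds for $\rho\le1/3$. For $K=1000$ and $\bar w=0.001$, condition (7) holds for $\rho\le0.33$. These bounds are about ten times the measured correlations.

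### Finitely many synapses with fixed weights

Finitely many fixed weights give a finitely supported drive, which is not admissible. One might still expect Yamazato's theorem to survive when the weights are small enough. It does not.

**Theorem 4.** *Let $\nu$ have finite support and let $\ell=V_i$. Let $\nu_i$ be the size measure of the purely inhibitory events, and assume $\nu_i\ne0$. Suppose that the events containing some excitation have total rate*
$$\nu\{\theta>V_i\}=1+\int(e^w-1)\,\nu_i(dw).\tag{8}$$
*Then the derivative of the voltage density takes both signs in every interval $(V_i,V_i+\epsilon)$. In particular, the density has infinitely many peaks.*

The proof is in S5 Appendix. For any two independent pools of fixed-weight synapses, (8) can be met by scaling the excitatory rate. With $K_e=1000$, $\rho=0.03$, $\tau=15$ ms and weak inhibition, it requires $r_e\simeq0.6$ Hz.

These peaks need not be pronounced. The following elementary estimate quantifies the effective-time-constant approximation (see [11]) and is proved in S6 Appendix.

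**Proposition 5.** *For every drive of finite rate, $V$ can be coupled with a unimodal variable $X$ so that*
$$\mathbb E\big[(V-X)^2\big]=\frac{\int u^2\,d\nu}{2\big(1+\int u\,d\nu\big)}\operatorname{Var}V.$$
*For independent homogeneous excitatory and inhibitory pools, the prefactor is at most $\frac12\max_\alpha w_\alpha\big(1+(K_\alpha-1)\rho_\alpha\big)$.*

Take $K_e=4K_i=1000$, $w_i=4w_e=0.004$ and $\rho_\alpha\le0.04$. At all rates, the voltage is then within $0.15$ standard deviations of a unimodal variable in root mean square.

## Discussion

### Interpretation of bimodal recordings

In the setting of Corollary 3, weak synchrony cannot create a second state, whatever the rates or the injected current. A bimodal histogram therefore points to one of two things. Either the event sizes violate (4), as stereotyped population bursts would, or the neuron departs from the passive model with memoryless input, for instance through slow rate fluctuations or active currents. The first possibility can in principle be tested on the amplitudes of compound synaptic events.

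### Limitations

Our results assume instantaneous synapses and instantaneous synchrony, and they ignore spiking. The examples of Theorem 2 use very high rates. They show that the rate-independent criterion is optimal, but not that every violation matters physiologically. We prove the converse only for finite rates and countably many reversal potentials. Finally, for finitely many fixed weights at typical rates, we prove proximity to a unimodal law and leave exact unimodality open.

## Supporting information

### S1 Appendix. Stationary density and a concavity lemma

**Density equation.** Let $0<\lambda<\infty$ and translate voltages so that $\ell=0$. Define
$$Ph(x)=\int e^wh(g^{-1}(x))\,d\nu,\qquad Qh(x)=\int_0^\infty e^{-(\lambda-1)s}h(e^sx)\,ds.$$
Both operators preserve order, and $\int Ph=\lambda\int h$ while $\int Qh=\lambda^{-1}\int h$.

If $\mathbb P[g(V)=0]=0$, then (2) shows that $V$ has a density $f=QPf$. For $x\ne0$ this reads
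$$f(x)=|x|^{\lambda-1}\int_{|x|}^\infty z^{-\lambda}Pf(z\operatorname{sgn}x)\,dz\le\frac{\lambda}{|x|}.\tag{9}$$
Hence $f$ is locally absolutely continuous away from $0$, and
$$xf'(x)=(\lambda-1)f(x)-Pf(x)\quad\text{a.e.}\tag{10}$$

The condition $\mathbb P[g(V)=0]=0$ holds if $w$ has a density given $\theta$ and $\theta$ is not almost surely $0$. Indeed, in that case
$$\mathbb P[V=0]=\mathbb P[g(V)=0]=\mathbb P[V=0]\,\mathbb P[\theta=0].$$

**Action on intervals.** For an admissible drive, put $y=e^{-w}$ and $p(y,\theta)=e^{2w}n(w,\theta)$. Then $p$ is nondecreasing in $y$, and
$$Ph(x)=\int\pi(d\theta)\int_0^1p(y,\theta)\,h\Big(\theta+\frac{x-\theta}{y}\Big)dy.\tag{11}$$

**Lemma.** *Let $\nu$ be admissible with $p$ bounded, and let $J=[c_1,c_2]$ with $c_1<c_2$. Then $P\mathbf 1_J$ is concave on $J$, nondecreasing on $(-\infty,c_1)$, and nonincreasing on $(c_2,\infty)$.*

*Proof.* These properties survive integration over $\theta$. So fix $\theta$ and translate it to $0$. We must study
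$$H(x)=\int_0^1p(y)\mathbf 1_J(x/y)\,dy.$$

For $x\in J$, we have $x/y\in J$ exactly when $y\ge j(x)$, where $j(x)=x/c_2$ for $x>0$, $j(x)=x/c_1$ for $x<0$, and $j(0)=0$. The function $j:J\to[0,1]$ is convex. The function $s\mapsto\int_s^1p$ is concave and nonincreasing. Their composition is $H$, which is therefore concave on $J$.

Now let $x>c_2$. If $x\ge0$, then $H(x)=0$. If $x<0$, then
$$H(x)=\int_{c_1}^{c_2}p(x/z)\,\frac{|x|}{z^2}\,dz,$$
and the integrand is nonincreasing in $x$. The case $x<c_1$ follows by reflection. ∎

### S2 Appendix. Proof of Theorem 1

**Reduction.** By continuity in $\ell$ and weak closedness of unimodality, we may assume $\pi\{\ell\}=0$. Translate so that $\ell=0$. The densities
$$\min(n,Ne^{-2w})\,\mathbf 1_{\{|\theta|\ge1/N\}}$$
define admissible drives increasing to $\nu$. We may therefore assume that $p\le N$, that $p$ vanishes for $|\theta|<1/N$, and that $0<\lambda<\infty$.

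If $\lambda\le1$, then $e^{-T}$ has the nonincreasing density $\lambda y^{\lambda-1}$ on $(0,1)$. By (2), the law of $V$ is a mixture of laws with mode $0$, so it is unimodal. From now on, let $\lambda>1$.

**Regularity.** In (11), substitute $z=\theta+(x-\theta)/y$. Since $|dy/dz|\le1/|x-\theta|$, we obtain $Pf(x)\le2N^2$ for $|x|\le1/(2N)$. Splitting the integral in (9) at $1/(2N)$ then gives
$$f\le\frac{2N^2}{\lambda-1}+2N\lambda.$$

Thus $f$ is bounded and continuous away from $0$. For fixed $x$ and $\theta\ne0$, the argument of $f$ in (11) vanishes for at most one $y$. By dominated convergence, $Pf$ is bounded and continuous on $\mathbb R$. It follows that $f=QPf$ is continuous on $\mathbb R$, is $C^1$ away from $0$, and satisfies $Pf(0)=(\lambda-1)f(0)$. Together with (10), this gives
$$Pf(x)=(\lambda-1)f(x)\quad\text{at every local maximum }x\text{ of }f.\tag{12}$$

**The envelope.** Let $a$ be a global maximizer of $f$, and define
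$$F(x)=\max_{z\le x}f(z)\ \text{ for }x\le a,\qquad F(x)=\max_{z\ge x}f(z)\ \text{ for }x\ge a.$$
The function $F$ is continuous, compactly supported, and locally Lipschitz away from $0$. It is nondecreasing up to $a$ and nonincreasing afterwards, with $F\ge f$ and $F(a)=f(a)$. We claim that
$$PF\ge(\lambda-1)F\quad\text{on the open set }\{F>f\}.\tag{13}$$

Let $(c,d)$ be a component of this set. By symmetry, assume $a\le c$. For $x\in(c,d)$, the maximum defining $F(x)$ is attained at a point where $F=f$, hence at a point $z\ge d$. So $F$ equals the constant $t=f(d)>0$ on $[c,d]$. Moreover, $f\le t$ on $[c,\infty)$, so $d$ is a local maximum of $f$.

Using the intervals $J_s=\{F\ge s\}$, decompose $PF=L+U$, where
$$L=P\min(F,t)=\int_0^tP\mathbf 1_{J_s}\,ds,\qquad U=\int_t^{F(a)}P\mathbf 1_{J_s}\,ds\ge0.$$
For $s\le t$, the interval $J_s$ contains $[a,d]$. By the Lemma, $L$ is concave on $[a,d]$. For $s>t$, the interval $J_s$ lies strictly to the left of $c$. By the Lemma, $U$ is nonincreasing on $[c,d]$.

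Since $\min(F,t)\ge tF/F(a)$ and $F\ge f$, applying (12) at $a$ and at $d$ yields
$$L(a)\ge\frac{t}{f(a)}Pf(a)=(\lambda-1)t,\qquad L(d)+U(d)\ge Pf(d)=(\lambda-1)t.$$
The concave function $L+U(d)$ is thus at least $(\lambda-1)t$ at both ends of $[a,d]$, and hence throughout. For $x\in(c,d)$ we conclude that
$$PF(x)\ge L(x)+U(d)\ge(\lambda-1)t,$$
which proves (13).

**Conclusion.** On $\{F>f\}$ we have $F'=0$. On $\{F=f\}$ we have $F'=f'$ almost everywhere, and $PF\ge Pf$. By (10) and (13),
$$(\lambda-1)F-xF'\le PF\quad\text{a.e.}$$
For $x\ne0$, integrating the derivative of $s\mapsto e^{-(\lambda-1)s}F(e^sx)$ over $(0,\infty)$ turns this into $F(x)\le QPF(x)$. Both sides have the same integral, so $F=QPF$ almost everywhere. By uniqueness in (2), $F$ is a constant multiple of $f$. Hence $f$ is unimodal. ∎

### S3 Appendix. Proof of Theorem 2

If $\nu$ is admissible, so is $s\nu+\nu'$, and Theorem 1 applies. It remains to construct the multimodal examples.

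**A flat background.** Given $\theta_0\ne\theta_1$, use the affine voltage coordinate in which $\theta_0=0$ and $\theta_1=1$. Let $B_0$ and $B_1$ be the jump operators in (3) for the drives $e^{-2w}dw\,\delta_0$ and $e^{-2w}dw\,\delta_1$. Their sum is
$$B\varphi(x)=\int_0^1y\big[\varphi(yx)+\varphi(1-y(1-x))\big]dy-\varphi(x).$$

Put $q(x)=x(1-x)$. For smooth $\eta$ on $\mathbb R$, set $\chi=q\eta$ and $\varphi=\chi''$. Since $\chi(0)=\chi(1)=0$, integration by parts shows that the two integrals equal $(\chi/x)'$ and $(\chi/(x-1))'$. Their sum is $q'\eta'-2\eta$. Subtracting $\varphi=q\eta''+2q'\eta'-2\eta$ gives
$$B\big[(q\eta)''\big]=-(q\eta')'\quad\text{on }\mathbb R.\tag{14}$$

**Perturbation.** Let $\nu$ be any drive of finite rate. For $c\in\mathbb R$ and small $\epsilon>0$, let $V_\epsilon$ be the voltage under the drive
$$\epsilon^{-1}\nu+\epsilon^{-2}e^{-2w}dw\,\big(\delta_0+(1+2c\epsilon)\delta_1\big).$$
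These voltages lie in a fixed compact interval. By (3),
$$\mathbb E\big[(B+\epsilon A_\nu+2c\epsilon B_1)\varphi(V_\epsilon)\big]=O(\epsilon^2).\tag{15}$$

Under any weak limit point of $V_\epsilon$, the mean of $B\varphi$ vanishes for all polynomials $\varphi$. For $k\ge1$, the polynomial $Bx^k$ has degree exactly $k$, so these equations determine all moments. The uniform law on $[0,1]$ solves them by (14), because every polynomial is $(q\eta)''$ for a polynomial $\eta$. Therefore $V_\epsilon$ converges to the uniform law.

For $\zeta\in C_c^\infty(0,1)$, take $\eta(x)=-\int_x^1\zeta$ and $\varphi=(q\eta)''$, and define
$$\Lambda(\zeta)=\int_0^1A_\nu\varphi\,dx.$$
This functional is linear and continuous in the $C^1$ norm of $\zeta$. Here $\chi'(1)=0$ and $\chi'(0)=-\int\zeta$, so
$$\int_0^1B_1\varphi\,dx=\int_0^1\big[(1-u)\chi'(0)-\chi'(u)\big]du=-\frac12\int\zeta.$$
Equations (14) and (15) now give
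$$\lim_{\epsilon\to0}\epsilon^{-1}\,\mathbb E\big[(q\zeta)'(V_\epsilon)\big]=\Lambda(\zeta)-c\int\zeta.\tag{16}$$

Let $\nu_1$ be the size measure of the events of $\nu$ with $\theta=\theta_1$. Let $\sigma$ be the image of $e^w\nu_1(dw)$ under $w\mapsto u$. For $\eta\in C_c^\infty(0,1)$ and $\chi=q\eta$, we have $\int_0^1\chi''=0$, and hence
$$\Lambda(\eta')=-\int\chi'\,d\sigma+\int_{\{\theta\ne\theta_1\}}\int_0^1\chi''(g(x))\,dx\,d\nu.\tag{17}$$

**Part (a).** Suppose $\nu$ is not admissible. Since there are countably many reversal potentials, we can choose $\theta_1$ so that $\nu_1$ has no density satisfying (4). A density $n$ for $\nu_1$ corresponds to the density $e^{2w}n$ for $\sigma$. So $\sigma$ has no nonincreasing density, and its distributional derivative is not nonpositive. Thus there is $\chi\ge0$ in $C_c^\infty(0,1)$ with $-\int\chi'\,d\sigma>0$. Set $\eta=\chi/q$.

We next choose $\theta_0$ so that $\Lambda(\eta')>0$. If all events have $\theta=\theta_1$, the last term of (17) is absent and any $\theta_0\ne\theta_1$ works. Otherwise, let $\theta_0\to\theta_1$ in the original coordinate. An event with $\theta\ne\theta_1$ moves $\theta_1$, so it eventually maps the interval between $\theta_0$ and $\theta_1$ off itself. Its inner integral in (17) then vanishes. These integrals are bounded by $\|\chi''\|_\infty$ and $\nu$ is finite, so the last term of (17) tends to $0$.

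With $\theta_0$ fixed, we have $\Lambda(\eta)>\Lambda(\eta(\cdot-h))$ for some small $h>0$. Split $\eta$ into finitely many nonnegative smooth pieces with supports of diameter less than $h$. One piece $\zeta_1$ satisfies $\Lambda(\zeta_1)>\Lambda(\zeta_2)$, where $\zeta_2=\zeta_1(\cdot-h)$. Normalize both to have integral $1$, and choose $c$ strictly between these two values. For small $\epsilon$, (16) gives
$$\mathbb E\big[(q\zeta_1)'(V_\epsilon)\big]>0>\mathbb E\big[(q\zeta_2)'(V_\epsilon)\big].$$

Suppose $V_\epsilon$ were unimodal. Its mode lies either to the right of the support of $\zeta_1$ or to the left of the support of $\zeta_2$. In the first case, the first expectation is nonpositive. In the second case, the second is nonnegative. Both are contradictions.

**Part (b).** Take $\theta_0=V_i$ and $\theta_1=V_e$. Choose $\omega\in C_c^\infty(0,1)$ with $2N$ successive bumps of signs $-,+,\dots,-,+$, all inside an interval that avoids $\ell$. Let $\nu$ be purely excitatory, with $\sigma$ having the density
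$$\sigma(u)=1-\int_0^u\frac{\omega'(z)}{q(z)}\,dz.$$
After scaling $\omega$ down, this density is positive and $e^{\kappa w}n(w)=(1-u)^{2-\kappa}\sigma(u)$ is nonincreasing. The background pools have the same monotonicity property.

By (17), $\Lambda(\eta')=\int\omega\eta'$ for all $\eta\in C_c^\infty(0,1)$. Hence $\Lambda(\zeta)=\int(\omega+c)\zeta$ for some constant $c$. With this choice of $c$, the limit in (16) is $\int\omega\zeta$.

By S1 Appendix, $V_\epsilon$ has a density $f_\epsilon$ that is locally absolutely continuous away from $\ell$. Take one nonzero $\zeta\ge0$ inside each bump. The expectation in (16) then equals $-\int q\zeta f_\epsilon'$. For small $\epsilon$, it follows that $f_\epsilon$ alternately rises and falls $N$ times. ∎

### S4 Appendix. Proof of Corollary 3

**Part (a).** The Marcus update is the time-one map of $\dot v=W_e(V_e-v)+W_i(V_i-v)$. Let $\Delta$ be the length of the convex hull of $\{\ell,V_i,V_e\}$. For two events and two voltages in this hull,
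$$|g(v)-\tilde g(\tilde v)|\le|v-\tilde v|+\Delta\sum_\alpha|W_\alpha-\tilde W_\alpha|.$$
Between events, the difference of two voltages decays as $e^{-t}$.

Drive two neurons with the same marks (5). Give the first the jumps $W_\alpha=\Omega_\alpha\operatorname{Bin}(K_\alpha,\xi)/K_\alpha$, and give the second $\tilde W_\alpha=\Omega_\alpha\xi$. Given $\xi$, we have $\mathbb E|W_\alpha-\tilde W_\alpha|\le\Omega_\alpha\sqrt{\xi/K_\alpha}$. Restricting first to $\xi>1/N$ and then letting $N\to\infty$, we obtain
$$\mathbb E|V-\tilde V|\le\Delta\sum_{\text{assemblies}}r\tau\beta\sum_{\alpha:\,\Omega_\alpha>0}\frac{\Omega_\alpha}{\sqrt{K_\alpha}}\int_0^1\xi^{-1/2}(1-\xi)^{\beta-1}d\xi\longrightarrow0.$$

In the limit, each assembly has a single reversal potential and the size density
$$n(w)=r\tau\beta\,w^{-1}(1-w/\Omega)^{\beta-1}\mathbf 1_{\{w<\Omega\}}.$$
For $\beta\ge1$, logarithmic differentiation shows that (4) is equivalent to
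$$2\Omega\le\inf_{0<\xi<1}\Big(\frac1\xi+\frac{\beta-1}{1-\xi}\Big)=\big(1+\sqrt{\beta-1}\big)^2.$$
This is (6), and Theorem 1 applies.

**Part (b).** By (5), events with exactly $k$ active synapses have rate
$$b_k=r\tau\beta\binom Kk\frac{\Gamma(k)\Gamma(\beta+K-k)}{\Gamma(\beta+K)}.$$
For $1\le k<K$ and $\beta\ge1$,
$$\frac{b_{k+1}}{b_k}=\frac{k}{k+1}\cdot\frac{K-k}{K-k+\beta-1}\le\frac{K-1}{K+\beta-1}.$$
Condition (7) says exactly that the last fraction is at most $1-2\bar w$.

The size density is $n=\sum_kb_k\gamma_k$, where $\gamma_k$ is the gamma density of shape $k$ and scale $\bar w$. With $\gamma_0=0$ and $b_{K+1}=0$, the identity $\bar w\gamma_k'=\gamma_{k-1}-\gamma_k$ gives
$$\bar w\,(n'+2n)=\sum_{k=1}^K\big(b_{k+1}-(1-2\bar w)b_k\big)\gamma_k\le0.$$
So (4) holds, and Theorem 1 applies. ∎

### S5 Appendix. Proof of Theorem 4

Translate so that $\ell=V_i=0$. By (1), $V>0$ almost surely, so $g(V)>0$ as well. By S1 Appendix, $V$ has a compactly supported density $f$, which is continuous on $(0,\infty)$ and zero on $(-\infty,0)$.

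Put $M(dw)=e^w\nu_i(dw)$. Condition (8) says that $M$ has mass $\lambda-1$. Thus (10) becomes
$$xf'(x)=\int\big[f(x)-f(e^wx)\big]M(dw)-S(x),\qquad S(x)=\int_{\{\theta>0\}}e^wf\big(e^w(x-u\theta)\big)\,d\nu.\tag{18}$$
Let $x_0>0$ be the smallest value of $u\theta$ among events with $\theta>0$. Let $w_*$ be the largest point in the support of $M$. On $(0,x_0)$, the term $S$ vanishes and $f$ is $C^1$.

Suppose $f$ is monotone on some interval $(0,\epsilon)$. For small $x$, one side of (18) is then nonnegative and the other is nonpositive, so both vanish. Hence $f$ equals a constant $f_0$ near $0$. By (2), every interval $(0,\epsilon)$ has positive probability, so $f_0>0$. Consequently, $S$ is bounded below by a positive constant on some interval $(x_0,x_0+\epsilon')$.

Let $(0,x_*)$ be the maximal interval on which $f=f_0$, and set $x_1=e^{-w_*}x_*$. On $(0,x_1)$, equation (18) gives $S=0$ almost everywhere. Therefore $x_0\ge x_1$.

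For $x$ slightly above $x_1$, we have $f'(x)=0$, and only the atom $w_*$ contributes to the first integral in (18). So
$$M\{w_*\}\big[f_0-f(e^{w_*}x)\big]=S(x)\quad\text{a.e.}$$
By continuity of $f$ at $x_*$, the left side tends to $0$ as $x\downarrow x_1$. This excludes $x_0=x_1$. Hence $x_0>x_1$, and $S$ vanishes slightly above $x_1$. But then $f=f_0$ slightly above $x_*$, contradicting maximality.

So $f$ is monotone on no interval $(0,\epsilon)$, which is the claim. ∎

### S6 Appendix. Proof of Proposition 5

Let $\gamma=1+\int u\,d\nu$ and $m=\mathbb EV$. By (3), $\gamma m=\ell+\int u\theta\,d\nu$. If $\tilde N$ denotes the compensated Poisson measure of events, the stationary dynamics gives
$$V(0)=m+\int_{s\le0}e^{\gamma s}u\big(\theta-V(s^-)\big)\,\tilde N(ds,dw,d\theta).$$
Define $X$ by replacing $V(s^-)$ with $m$ in this formula. Then $X$ has the stationary law of a Lévy-driven Ornstein–Uhlenbeck process, so it is unimodal [5,6]. The isometry for compensated Poisson integrals yields
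$$\mathbb E\big[(V-X)^2\big]=\frac{\operatorname{Var}V}{2\gamma}\int u^2\,d\nu.$$

For a homogeneous pool with size measure $\nu_\alpha$,
$$\frac{\int u^2d\nu_\alpha}{\int u\,d\nu_\alpha}\le\frac{\int wu\,d\nu_\alpha}{\int u\,d\nu_\alpha}\le\frac{\int w^2d\nu_\alpha}{\int w\,d\nu_\alpha}=w_\alpha\big(1+(K_\alpha-1)\rho_\alpha\big).$$
The second step is Chebyshev's integral inequality for the increasing function $w$ and the decreasing function $u/w$, under the measure $w\,\nu_\alpha(dw)$. The final equality is [4, Eq. (8)]. Clearing denominators and summing over the two pools gives the stated bound. ∎
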